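\documentclass[twoside,11pt]{article}

\usepackage[preprint]{jmlr2e}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{float}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\ShortHeadings{Precision Required by the Two-Loop Recursion}{}
\firstpageno{1}

\begin{document}

\title{On the Arithmetic Precision Required by the L-BFGS Two-Loop Recursion under a Two-Sided Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\editor{N/A}

\maketitle

\begin{abstract}
Two-Sided L-BFGS stores a curvature pair only if it lies in an envelope $[\epsilon,M]$. The rule was proposed to make L-BFGS numerically stable, but its guarantees assume exact arithmetic. We ask how many bits they need when search directions are computed in binary floating-point arithmetic with unbounded exponent range, while iterates and line searches are free of rounding. Let $K=M/\epsilon\ge2$, let $m$ be the memory depth, and let $n$ be the dimension. We prove that $\frac m2\log_2K+O(\log(2mn))$ bits guarantee descent and preserve global convergence. We then prove a matching lower bound. Suppose that $\epsilon$ is a power of two, $K\ge2^{12}$ and $n\ge m+2$. For every precision between $\log_2K$ and $\frac m2\log_2(K-1)-9$ bits, there is a strongly convex function of condition number at most $512K$ on which the method, with exact line searches, computes an ascent direction by iteration $2m+1$. A version for general $\epsilon$ covers the published envelope $[10^{-4},10^4]$, for which 53 bits can fail at $m=5$ and 113 bits at $m=10$. Finally, we give ten pairs in $\R^6$ inside that envelope whose L-BFGS matrix $H$ is a multiple of the identity, and a vector $g$ for which the two-loop recursion in IEEE double precision returns exactly $-Hg$. The same construction shows that any backward error bound for the recursion must grow exponentially with $m$.
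\end{abstract}

\section{Introduction}

The limited-memory BFGS (L-BFGS) method [\cite{Noc80,LN89}] minimizes a function $f:\R^n\to\R$ by searching along $p=-H\nabla f(x)$. The matrix $H$ is built from at most $m$ stored pairs $(s,y)$ of steps and gradient differences. \cite{Li26a} proposed to store a pair only if
\begin{equation}\label{eq:env}
y^Ts\ge\epsilon\|s\|^2>0\qquad\text{and}\qquad\|y\|^2\le M\,y^Ts .
\end{equation}
The first test is a fixed-threshold form of the cautious rule of \cite{LF01}. We call a pair satisfying \eqref{eq:env} \textit{admissible} and write $K=M/\epsilon$. Unmarked norms are Euclidean, and $\kappa$ denotes the spectral condition number.

The resulting method is called Two-Sided L-BFGS. Its matrices have uniformly bounded condition numbers, and its gradients tend to zero under standard assumptions (Theorems 6 and 9 of \cite{Li26a}). A sequel gives a bound independent of $n$ and adds convergence rates [\cite{Li26b}]. The purpose of the envelope is numerical stability, yet these theorems concern exact arithmetic. We determine how far they extend to finite precision.

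\subsection{The Two-Loop Recursion}

Let the memory be $(s_1,y_1),\dots,(s_\ell,y_\ell)$, oldest first, where $1\le\ell\le m$ and $y_j^Ts_j>0$. Put $\rho_j=1/y_j^Ts_j$ and $V_j=I-\rho_jy_js_j^T$, and let $\gamma=y_\ell^Ts_\ell/\|y_\ell\|^2$ be the scaling factor of \cite{OS76}. The L-BFGS matrix is $H=H^{(\ell)}$, where
\begin{equation}\label{eq:H}
H^{(0)}=\gamma I,\qquad H^{(j)}=V_j^TH^{(j-1)}V_j+\rho_js_js_j^T .
\end{equation}
These matrices are positive definite and satisfy $H^{(j)}y_j=s_j$. Their inverses are denoted by $B^{(j)}$, and $B=H^{-1}$. The product $Hg$ is evaluated as follows. With an empty memory, $H=I$ and the input is returned unchanged.

\begin{algorithm}[H]
\caption{Two-Loop Recursion}\label{alg:loop}
\begin{algorithmic}
\State $q\gets g$
\For{$j=\ell$ \textbf{down to} $1$}
  \State $\alpha_j\gets\rho_j(s_j^Tq)$, \quad $q\gets q-\alpha_jy_j$
\EndFor
\State $r\gets\gamma q$
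\For{$j=1$ \textbf{up to} $\ell$}
  \State $\beta_j\gets\rho_j(y_j^Tr)$, \quad $r\gets r+(\alpha_j-\beta_j)s_j$
\EndFor
\State \Return $r$
\end{algorithmic}
\end{algorithm}

\subsection{Floating-Point Arithmetic}

A \textit{$t$-bit number} has the form $i2^e$ with integers $i,e$ and $|i|\le2^t$. The exponent is unrestricted, so overflow and underflow play no part. Let $\fl$ denote rounding to the nearest $t$-bit number, with ties to even, and let $u=2^{-t}$. The map $\fl$ has relative error at most $u$. It is monotone and odd, and it commutes with multiplication by powers of two.

In $t$-bit arithmetic every operation of Algorithm~\ref{alg:loop} is rounded, including those that form $\rho_j$ and $\gamma$. The terms of an inner product may be added in any order, and all our results hold for every order. We write $\T(g)$ for the computed output. Rounding errors in inner products are bounded as in Chapter~3 of \cite{Hig02}.

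Rounding has long been a concern for dense quasi-Newton matrices. \cite{Bar68} described an instability of the Davidon update, \cite{GM72} maintained positive definiteness by updating Cholesky factors, and \cite{OS76} chose their scaling to reduce the condition number. For limited memory, \cite{EM17} compare ways of solving the quasi-Newton equations, while \cite{LBOL20} and \cite{Man24} bound the eigenvalues of $H$ in exact arithmetic. \cite{XBN20} study errors in the function and gradient, which are a different source of error. We know of no earlier result that identifies the precision needed by the two-loop recursion.

\subsection{Contributions}

In the worst case, each stored pair costs $\frac12\log_2K$ bits. Our results are as follows.

\begin{itemize}
\item \textbf{Sufficient Precision:} In \S\ref{sec:upper} we bound the error of the recursion, in the energy norm, in terms of a growth factor of the matrices $H^{(j)}$. This bound needs no envelope. In \S\ref{sec:conv} we deduce that, for $K\ge2$, the convergence theorem of \cite{Li26a} survives rounding of the search directions when
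\[
t\ge\tfrac m2\log_2K+\log_2\!\big(m^{3/2}(n+2)\big)+9 .
\]

\item \textbf{Necessary Precision:} Suppose that $\epsilon$ is a power of two, $K\ge2^{12}$ and $n\ge m+2$. In \S\ref{sec:lower} we show that the method can break down whenever
\[
\log_2K\le t\le\tfrac m2\log_2(K-1)-9 .
\]
The breakdown occurs in a run that starts with an empty memory and uses exact line searches on a strongly convex function whose curvature is within a constant factor of the envelope. For other $\epsilon$, the statement holds with $K$ replaced by a number in $(K/2,K]$.

\item \textbf{Instability at Condition Number One:} In \S\ref{sec:identity} we give admissible memories with $\kappa(H)=1$ and vectors $g$ with $\T(g)=-Hg$. It follows that the recursion has no backward error bound polynomial in $m$, even for $n=6$ and $K=17$. These memories are inputs to the recursion, and we do not claim that a run produces them.
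\end{itemize}

\section{Two-Sided L-BFGS with $t$-Bit Search Directions}

Algorithm~\ref{alg:main} is Algorithm 3 of \cite{Li26a}, with stopping tolerance zero and with the memory and the recursion in $t$-bit arithmetic. We write $g_k=\nabla f(x_k)$. For fixed $0<c_1<c_2<1$, a step length $h>0$ satisfies the strong Wolfe conditions if
\begin{equation}\label{eq:wolfe}
f(x_k+hp_k)\le f(x_k)+c_1h\,g_k^Tp_k,\qquad
|\nabla f(x_k+hp_k)^Tp_k|\le c_2|g_k^Tp_k| .
\end{equation}

\begin{algorithm}[H]
\caption{Two-Sided L-BFGS with $t$-Bit Search Directions}\label{alg:main}
\begin{algorithmic}
\Require $x_0$, memory depth $m\ge1$, envelope $[\epsilon,M]$, precision $t$
\State Start with an empty memory and $k\gets0$.
\While{$g_k\ne0$}
  \State $p_k\gets-\T(\fl(g_k))$
  \State Choose $h_k>0$ satisfying \eqref{eq:wolfe} and set $x_{k+1}\gets x_k+h_kp_k$.
  \State $s\gets\fl(x_{k+1}-x_k)$, \quad $y\gets\fl(g_{k+1}-g_k)$
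  \If{$(s,y)$ satisfies \eqref{eq:env}}
    \State Append $(s,y)$, and delete the oldest pair if more than $m$ are stored.
  \EndIf
  \State $k\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\noindent
\textbf{Remark} The iterates, the function values, and the tests \eqref{eq:env} and \eqref{eq:wolfe} are exact. This isolates the computation that the envelope is meant to protect. It also keeps the statement $g_k\to0$ meaningful, which it would not be for rounded iterates.

\section{Upper Bound on the Rounding Error of the Two-Loop Recursion}\label{sec:upper}

For a positive definite matrix $G$, let $\|v\|_G=(v^TGv)^{1/2}$. The norms $\|\cdot\|_G$ and $\|\cdot\|_{G^{-1}}$ are dual to each other.

\begin{definition}[Growth Factor]
Let $R^2=\max_{0\le j\le\ell}\|H^{(j)}\|$ and $Q^2=\max_{0\le j\le\ell}\|B^{(j)}\|$. The \textbf{growth factor} of the memory is $\Gamma=QR\ge1$.
\end{definition}

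\noindent
The name is borrowed from the analysis of Gaussian elimination [\cite{Wil61}]. Note that $\Gamma$ has the size of the \emph{square root} of a condition number. A square root suffices because the recursion applies $H$ in factored form, a benefit familiar from other factored methods.

\begin{theorem}[Rounding Error in the Energy Norm]\label{thm:error}
Consider a memory of $\ell\ge1$ pairs of $t$-bit vectors with $y_j^Ts_j>0$. Suppose that
\[
\eta:=20\,\ell(n+2)\,u\,\Gamma\le\tfrac16 .
\]
Then every $t$-bit vector $g$ satisfies
\begin{equation}\label{eq:error}
\|\T(g)-Hg\|_B\le\eta\|Hg\|_B .
\end{equation}
In particular, $\T(g)=\tilde Hg$ for a symmetric matrix $\tilde H$, depending on $g$, with $(1-\eta)H\preceq\tilde H\preceq(1+\eta)H$.
\end{theorem}

\begin{proof}
Put $\nu=(n+2)u/(1-(n+2)u)$ and $\omega=\nu\Gamma$. Then $\omega\le1/119$ and $3u\le(1+u)^3-1\le\nu$. We use only relative error bounds for single operations, and these are unaffected by rescaling a pair. We may therefore normalize $y_j^Ts_j=1$ in the analysis. For all $j$ and $v$,
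\begin{equation}\label{eq:norms}
Q^{-1}\|v\|\le\|v\|_{H^{(j)}}\le R\|v\|,\qquad
R^{-1}\|v\|\le\|v\|_{B^{(j)}}\le Q\|v\| .
\end{equation}

\smallskip\noindent\textit{Exact estimates.}
Fix $j\ge1$ and drop it from $s_j,y_j,V_j$. Write $H_+=H^{(j)}$ and $H_-=H^{(j-1)}$, with inverses $B_+$ and $B_-$. By \eqref{eq:H},
\begin{equation}\label{eq:pyth}
\|v\|_{H_+}^2=\|Vv\|_{H_-}^2+(s^Tv)^2 .
\end{equation}
Hence $\|Vv\|_{H_-}\le\|v\|_{H_+}$ for all $v$, and by duality
\begin{equation}\label{eq:dual}
\|V^Tv\|_{B_+}\le\|v\|_{B_-} .
\end{equation}
The secant equation gives $\|s\|_{B_+}=\|y\|_{H_+}=1$. For $v=s/\|s\|$ we have $\|s\|y=v-Vv$, and both terms on the right have $H_-$-norm at most $R$. Therefore
\begin{equation}\label{eq:sy}
\|s\|\le R,\qquad\|y\|\le Q,\qquad\|s\|\,\|y\|_{H_-}\le2R .
\end{equation}

\smallskip\noindent\textit{Induction.}
Let $\T_j$ be the inner part of the computed recursion, which uses the first $j$ pairs and the computed value of $\gamma$. We prove that, for every $t$-bit vector $q$,
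\begin{equation}\label{eq:ind}
\|\T_j(q)-H^{(j)}q\|_{B^{(j)}}\le\eta_j\|q\|_{H^{(j)}},\qquad \eta_j:=e^{(14j+2)\omega}-1 .
\end{equation}
By \eqref{eq:sy}, each computed product $y^Ts$ equals $1+\Delta_0$ with $|\Delta_0|\le\nu\|s\|\|y\|\le\omega$. In an entry of $\T_0(q)$, the roundings other than those in $y_\ell^Ts_\ell$ contribute a factor in $[1-\nu,1+\nu]$. So each entry has relative error at most $(1+\omega)^2-1$, which proves \eqref{eq:ind} for $j=0$.

Now let $j\ge1$ and $q\ne0$. The estimates below are homogeneous, so we write them for $\|q\|_{H_+}=1$. Hats denote computed quantities.

\smallskip\noindent\textit{First loop.}
Let $\alpha=s^Tq$. By \eqref{eq:norms} and \eqref{eq:pyth}, we have $|\alpha|\le1$, $\|Vq\|_{H_-}\le1$ and $\|q\|\le Q$. The computed coefficient is $\hat\alpha=(\alpha+\Delta_1)/(1+\Delta_0)$ with $|\Delta_1|\le\nu\|s\|\|q\|$. Thus
\begin{equation}\label{eq:alpha}
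|\hat\alpha-\alpha|\le\frac{\nu\|s\|(\|q\|+|\alpha|\,\|y\|)}{1-\omega}\le2.1\,\nu Q\|s\|\le2.1\,\omega ,
\end{equation}
and $|\hat\alpha|\le1.02$. The updated vector is $\hat q=q-\hat\alpha y+\Delta_2$, where
\[
\|\Delta_2\|\le u\|q\|+(2u+u^2)|\hat\alpha|\,\|y\|\le1.1\,\nu Q .
\]
By \eqref{eq:sy} and \eqref{eq:alpha}, $\|\hat q-Vq\|_{H_-}\le4.2\,\omega+1.1\,\omega=5.3\,\omega$. Put $r=\T_{j-1}(\hat q)$ and $\Lambda=(1+\eta_{j-1})(1+5.3\,\omega)$. The induction hypothesis gives
\begin{equation}\label{eq:inner}
\|r-H_-Vq\|_{B_-}\le\Lambda-1,\qquad\|r\|_{B_-}\le\Lambda .
\end{equation}

\smallskip\noindent\textit{Second loop.}
Let $\beta=y^Tr$. By \eqref{eq:sy} and \eqref{eq:inner}, we have $\|r\|\le R\Lambda$ and $|\beta|\,\|s\|\le2R\Lambda$. As in \eqref{eq:alpha},
\[
|\hat\beta-\beta|\le\frac{\nu\|y\|(\|r\|+|\beta|\,\|s\|)}{1-\omega}\le3.1\,\omega\Lambda .
\]
It follows that $|\hat\alpha-\hat\beta|\,\|s\|\le3.1R\Lambda$. The output is $\T_j(q)=r+(\hat\alpha-\hat\beta)s+\Delta_3$, where
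\[
\|\Delta_3\|\le u\|r\|+\big((1+u)^3-1\big)|\hat\alpha-\hat\beta|\,\|s\|\le3.5\,\nu R\Lambda .
\]
Since $H_+q=V^TH_-Vq+\alpha s$ and $V^Tr=r-\beta s$,
\[
\T_j(q)-H_+q=V^T(r-H_-Vq)+(\hat\alpha-\alpha)s-(\hat\beta-\beta)s+\Delta_3 .
\]
By \eqref{eq:dual} and $\|s\|_{B_+}=1$, the $B_+$-norm of the right side is at most
\[
\Lambda-1+(2.1+3.1+3.5)\,\omega\Lambda\le(1+\eta_{j-1})e^{14\omega}-1=\eta_j .
\]
This proves \eqref{eq:ind}. Finally, $(14\ell+2)\omega\le0.81\eta$, and $e^{0.81\eta}-1\le\eta$ for $\eta\le1/6$. This gives \eqref{eq:error}.

For the last assertion we use a standard device (cf.\ \cite{BDV89}). A multiple of a Householder reflection gives a symmetric matrix $E$ with $\|E\|\le\eta$ that maps $H^{1/2}g$ to $B^{1/2}(\T(g)-Hg)$. Take $\tilde H=H^{1/2}(I+E)H^{1/2}$.
\end{proof}

\noindent
We next bound $\Gamma$. Part (i) below is a routine variant of known eigenvalue estimates, such as Lemma 4.1 of \cite{Man24}. We include its proof because the exponent matters here.

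\begin{lemma}[Bounds on the Growth Factor]\label{lem:growth}
Consider a memory of $1\le\ell\le m$ pairs.
\begin{enumerate}
\item[(i)] If the pairs are admissible and $K\ge2$, then $\Gamma^2\le3(m+1)K^m$.
\item[(ii)] If the memory occurs in a run of Algorithm~\ref{alg:main}, and the exact L-BFGS matrices of all memories so far have condition number at most $\bar\kappa$, then $\Gamma\le(m+1)K\sqrt{\bar\kappa}$.
\item[(iii)] If $y_j=Gs_j$ for all $j$ and one positive definite matrix $G$, then $\Gamma\le\kappa(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For admissible pairs, $1/M\le\gamma\le1/\epsilon$. The direct BFGS formula gives $B^{(j)}\preceq B^{(j-1)}+\rho_jy_jy_j^T$, so $Q^2\le(m+1)M$.

(i) If $s_j$ and $y_j$ are independent, then $V_j^TV_j$ has determinant $0$ and trace $\rho_j^2\|s_j\|^2\|y_j\|^2$ on their span, and is the identity on the orthogonal complement. If they are dependent, $V_j$ is an orthogonal projector. In either case $\|V_j\|^2\le\rho_j^2\|s_j\|^2\|y_j\|^2\le K$. For the last pair we also have $\|V_\ell\|^2\le1/(\epsilon\gamma)$. Expand \eqref{eq:H}. For every $j\le\ell$, the term of $H^{(j)}$ that contains $\gamma$ has norm at most $K^{\ell-1}/\epsilon$. The other terms contribute at most $\epsilon^{-1}\sum_{i<\ell}K^i\le2K^{\ell-1}/\epsilon$. Hence $R^2\le3K^{m-1}/\epsilon$.

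(ii) Let $G_j$ be the exact L-BFGS matrix just after $(s_j,y_j)$ was stored. It is obtained by applying the updates $1,\dots,j$ to a matrix that is at least $I/((m+1)M)$. The update \eqref{eq:H} is monotone and affine, with a positive semidefinite constant term. Hence $H^{(j)}\preceq(m+1)K\,G_j$. From $G_jy_j=s_j$ we get $\lambda_{\min}(G_j)\le1/\epsilon$, so $\|G_j\|\le\bar\kappa/\epsilon$. Together with $\gamma\le1/\epsilon$, this gives $R^2\le(m+1)K\bar\kappa/\epsilon$.

(iii) Let $\mu$ and $L$ be the extreme eigenvalues of $G$, so that $\gamma\mu\le1\le\gamma L$. Each update fixes $G^{-1}$. By induction, $\gamma\mu G^{-1}\preceq H^{(j)}\preceq\gamma LG^{-1}$, and therefore $\Gamma\le L/\mu$.
\end{proof}

\noindent
\textbf{Remark} We do not use the explicit eigenvalue bounds of \cite{Li26a,Li26b}. They rest on a trace-determinant inequality that fails for the inverse BFGS update. For a fixed envelope it would give $\|H\|=O(n+m\log(n+m))$ for every admissible memory. However, the pairs $s_j=e_j$, $y_j=e_j-2e_{j-1}$ $(1\le j\le m)$ in $\R^{m+1}$ lie in the envelope $[1,5]$ and satisfy $V_je_j=2e_{j-1}$, so that $e_m^THe_m\ge4^{m-1}$. The qualitative claim that $\kappa(H)$ is bounded remains true, since $\kappa(H)\le\Gamma^2$.

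\section{Convergence Analysis in Finite Precision}\label{sec:conv}

\begin{theorem}[Sufficient Precision]\label{thm:suff}
Let $K\ge2$ and
\begin{equation}\label{eq:suff}
t\ge\tfrac m2\log_2K+\log_2\!\big(m^{3/2}(n+2)\big)+9 .
\end{equation}
Let $f$ be continuously differentiable, let $\{x:f(x)\le f(x_0)\}$ be bounded, and let $\nabla f$ be Lipschitz continuous on this set. Then every direction of Algorithm~\ref{alg:main} is a descent direction. The algorithm either stops at a stationary point or generates a sequence with $g_k\to0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:growth}(i) and $120\sqrt6<2^9$, condition \eqref{eq:suff} gives $120\,m(n+2)u\Gamma\le1$ at every iteration. For the empty memory we take $Q=R=\Gamma=1$. Thus Theorem~\ref{thm:error} applies to every nonempty memory, and $u\Gamma\le1/360$. By \eqref{eq:norms}, $\|\fl(g_k)-g_k\|_H\le u\Gamma\|g_k\|_H$. Hence
\[
\|p_k+Hg_k\|_B\le\Big(\frac16\cdot\frac{361}{360}+\frac1{360}\Big)\|g_k\|_H\le\frac15\|g_k\|_H .
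\]
It follows that $-g_k^Tp_k\ge\frac45\|g_k\|_H^2$ and $\|p_k\|\le\frac65R\|g_k\|_H$. Since $\|g_k\|\le Q\|g_k\|_H$, the angle $\theta_k$ between $p_k$ and $-g_k$ satisfies
\[
\cos\theta_k\ge\frac2{3\Gamma}\ge\frac{2}{3\sqrt{3(m+1)K^m}} .
\]
As $f$ is bounded below, a step satisfying \eqref{eq:wolfe} exists. Zoutendijk's condition $\sum_k\cos^2\theta_k\|g_k\|^2<\infty$ holds for any descent method with Wolfe steps under these assumptions (see Section 3.2 of \cite{NW06}). Therefore $g_k\to0$.
\end{proof}

\section{Lower Bound on the Required Precision}\label{sec:lower}

Let $\lambda$ be the least power of two with $\lambda\ge\epsilon$, and put $K_\circ=M/\lambda$. Then $K/2<K_\circ\le K$, and $K_\circ=K$ when $\epsilon$ is a power of two.

\begin{theorem}[Necessary Precision]\label{thm:nec}
Let $K_\circ\ge2^{12}$, $n\ge m+2$, $c_1\le\frac12$, and
\begin{equation}\label{eq:nec}
\log_2K_\circ\le t\le\tfrac m2\log_2(K_\circ-1)-9 .
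\end{equation}
There are a point $x_0$ and an $(\epsilon/4)$-strongly convex function $f:\R^n\to\R$ with $128M$-Lipschitz gradient such that the following holds. When Algorithm~\ref{alg:main} is run with exact line searches, its steps satisfy \eqref{eq:wolfe} until it reaches an index $k\le2m+1$ with
\[
g_k^Tp_k>0 .
\]
At that iterate $f$ increases along the entire search ray, and no step satisfies \eqref{eq:wolfe}.
\end{theorem}

\noindent
\textbf{Remark} Let $\epsilon$ be a power of two, $m\ge4$ and $K\ge\max\{2^{12},m\}$. Then the range \eqref{eq:nec} contains an integer, and its upper end differs from the right side of \eqref{eq:suff} by less than $\log_2(m^{3/2}(n+2))+19$. The gap does not depend on $K$, so even the coefficient $\frac m2$ cannot be replaced by $\frac{m-1}2$.

\medskip\noindent
The proof has three parts. We build a memory on which the recursion fails for one vector. We show that the recursion behaves well on the vectors needed to load this memory. We then prescribe a run and interpolate it by a function. Prescribing the run first is a common technique in counterexamples for BFGS [\cite{Dai02,Mas04}].

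\subsection{The Memory}

Multiplying $f$, $\epsilon$ and $M$ by a power of two changes neither the search rays nor the outcome of \eqref{eq:env}. We may therefore assume in the rest of this section that $\lambda=1$. Then $\epsilon\le1$, $M=K_\circ$, and
\begin{equation}\label{eq:range}
2^{12}\le M\le2^t,\qquad 2^{t+9}\le(M-1)^{m/2} .
\end{equation}
In particular $t\ge12$ and $m\ge3$.

Let $a$ be the largest power of two with $1+2a^2\le M$, and let $A$ be the largest $t$-bit number with $1+A^2\le M$. Then
\[
32\le a\le A\le\sqrt{M-1}<\sqrt8\,a,\qquad A\ge(1-2u)\sqrt{M-1},\qquad 2a^2\le2^t .
\]
Define
\[
U=\frac{16}a,\qquad Z=\frac{12\cdot2^t}{a^2},\qquad Z'=Z-\frac{3U}8 .
\]
Thus $U\le\frac12$ is a power of two, $Z\ge24$ is an integer multiple of $U$, and $aZ=\frac34\,2^tU$. Let $P_1=1$ and $P_j=\fl(AP_{j-1})$. Let $N$ be the least index with $aP_N\ge Z$, and put
\[
\vartheta=\fl(Z'/P_N),\qquad X=\fl(\vartheta P_N).
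\]

\begin{lemma}[Parameters]\label{lem:par}
We have $N+2\le m$, $\ \frac14\le\vartheta\le a$, and $\ \frac5{16}U\le Z-X\le\frac7{16}U$.
\end{lemma}

\begin{proof}
Since $P_j\ge32^{j-1}$, we have $N\le t$. Suppose that $N>m-2$. Then $m-3\le t$, so
\[
P_{m-2}\ge(1-3u)^{t}(M-1)^{(m-3)/2}\ge0.99\,(M-1)^{(m-3)/2}.
\]
By \eqref{eq:range}, $a^3P_{m-2}\ge0.99\cdot8^{-3/2}\cdot2^{t+9}>12\cdot2^t$. This says that $aP_{m-2}>Z$, contrary to the choice of $N$.

The bound $\vartheta\le a$ follows from $Z'/P_N\le a$ and the monotonicity of rounding. If $N=1$, then $Z'/P_N\ge23$. If $N\ge2$, then $P_N\le(1+u)AP_{N-1}<3Z$, while $Z'\ge0.99Z$. In both cases $\vartheta\ge\frac14$. Finally,
\[
|X-Z'|\le(2u+u^2)Z\le1.51\,U/a\le U/16 .
\]
\end{proof}

\noindent
Number the coordinates of $\R^n$ from $0$. Since $n\ge N+4$, we can define the mutually orthogonal vectors
\[
s_j=e_j\ \ (0\le j\le N),\qquad s_{N+1}=e_{N+1}-e_{N+2},\qquad s_{N+2}=e_{N+1}+e_{N+2},\qquad s_{N+3}=e_{N+3}.
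\]
The memory consists of the pairs $(s_j,y_j)$, $1\le j\le N+2$, where
\begin{equation}\label{eq:pairs}
y_j=s_j-a_js_{j-1},\qquad a_1=1,\quad a_2=\dots=a_N=A,\quad a_{N+1}=2\vartheta,\quad a_{N+2}=a .
\end{equation}
All entries are $t$-bit numbers. We have $y_j^Ts_j=\|s_j\|^2\in\{1,2\}$, and each $\rho_j$ is computed exactly. The quotient
\begin{equation}\label{eq:quot}
\frac{\|y_j\|^2}{y_j^Ts_j}=1+\frac{a_j^2\|s_{j-1}\|^2}{\|s_j\|^2}
\end{equation}
equals $2$, $1+A^2$, $1+2\vartheta^2$ or $1+a^2$. It is at most $M$, so every pair is admissible.

\begin{lemma}[Loss of Descent]\label{lem:ascent}
With the memory \eqref{eq:pairs}, the $t$-bit vector $g^*=y_1+y_{N+2}$ satisfies $(g^*)^T\T(g^*)\le-4$.
\end{lemma}

\begin{proof}
The nonzero entries of $y_{N+2}$ are $1-a$ and $1+a$, in coordinates $N+1$ and $N+2$. The first loop is exact. It gives $\alpha_{N+2}=1$ and $q=y_1$, then $\alpha_j=0$ for $2\le j\le N+1$, and finally $\alpha_1=1$ and $q=0$.

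The second loop starts from $r=0$. After pair $j\le N$ we have $r=\sum_{i=1}^jP_ie_i$. Pair $N+1$ then puts $X$ and $-X$ in coordinates $N+1$ and $N+2$. For the last pair,
\[
y_{N+2}^Tr=(1-a)X-(1+a)X
\]
is a sum of two negative terms, so no cancellation occurs. Hence the computed value $\delta$ of $\alpha_{N+2}-\beta_{N+2}$ approximates $1+aX$ with relative error at most $4u$. Lemma~\ref{lem:par} gives $5\le a(Z-X)\le7$. Thus $1+aX\le aZ=\frac34\,2^tU$, and
\begin{equation}\label{eq:delta}
|\delta-1-aX|\le3U\le\tfrac32 .
\end{equation}

Put $W=2^tU\ge1024$. Then $|\delta-\frac34W|\le8$ and $0<X<Z\le\frac3{128}W$. So the numbers $\delta$, $\delta\pm X$ and $\delta\pm Z$ lie in $(W/2,W)$. The $t$-bit numbers in this interval are exactly the multiples of $U$. Both $\delta$ and $Z$ are multiples of $U$, and $|Z-X|<U/2$. The last update therefore produces the entries
\[
\fl(\delta+X)=\delta+Z,\qquad\fl(\delta-X)=\delta-Z .
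\]
Since $y_1^T\T(g^*)=1$, we conclude from \eqref{eq:delta} that
\[
(g^*)^T\T(g^*)=1+2\delta-2aZ\le6-2a(Z-X)\le-4 .
\]
\end{proof}

\subsection{Loading the Memory}

\begin{lemma}[Intermediate Directions]\label{lem:load}
Let $\sigma>0$ be a $t$-bit number.
\begin{enumerate}
\item[(i)] Let $1\le j\le N+3$. With the first $j-1$ pairs of \eqref{eq:pairs} in memory, $\T(\sigma s_j)$ is a positive multiple of $s_j$.
\item[(ii)] Let $1\le j\le N+2$. With the first $j$ pairs in memory, $\T(\sigma s_{j-1})$ is orthogonal to $s_{j+1}$, and the cosine of its angle with $s_{j-1}$ is at least $1/(2\sqrt M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In each inner product of the two loops, either every term is zero or there are exactly two nonzero terms, which are opposite. So all $\alpha_i$ and $\beta_i$ vanish, and the input is only multiplied by the computed $\gamma>0$.

(ii) In the first loop $\alpha_j=0$. For $i\le j-1\le N+1$, the vectors $s_i$ and $s_{i-1}$ have disjoint supports. Hence pair $i$ receives $q=\alpha_is_i$ with $\alpha_i>0$ and turns it into $\fl(\alpha_ia_i)s_{i-1}$. The second loop thus starts from $\xi_0s_0$ with $\xi_0>0$. After pair $i\le j-1$ it holds the vector $r_i=\sum_{l\le i}\xi_ls_l$, where
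\[
\xi_i=\fl\Big(\alpha_i+\frac{\fl(a_i\xi_{i-1})}{\|s_i\|^2}\Big).
\]
By monotonicity of rounding, $\xi_1\ge\xi_0$, $\xi_i\ge32\xi_{i-1}$ for $2\le i\le N$, and $\xi_{N+1}\ge\xi_N/4$, as far as these indices occur. In particular $\|r_i\|^2\le2\xi_i^2$ for $i\le N$. With $\Xi=\xi_{j-1}\|s_{j-1}\|$, we obtain $\|r_{j-1}\|^2\le17\,\Xi^2$ in every case.

The output is $\fl(v)$ with $v=r_{j-1}+\xi_js_j$, where $-\xi_j$ is the computed $\beta_j$. The inner product in $\beta_j$ has at most two nonzero terms, and they have the same sign. By \eqref{eq:quot}, $0<\xi_j\|s_j\|\le(1+u)^2\sqrt M\,\Xi$. Since $M\ge2^{12}$ and $u\le1/M$,
\[
\|v\|\le1.01\sqrt M\,\Xi,\qquad\|\fl(v)-v\|\le\Xi/60 .
\]
The component of $v$ along the unit vector $s_{j-1}/\|s_{j-1}\|$ is $\Xi$, which gives the bound on the cosine. If $j\le N+1$, then $\fl(v)=v$, and $v$ is orthogonal to $s_{j+1}$. If $j=N+2$, then coordinate $N+3$ of the output is zero.
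\end{proof}

\subsection{The Objective Function}

We use the following interpolation theorem.

\begin{lemma}[Theorem 4 of \cite{THG17}]\label{lem:interp}
Let $0<\mu<L$, and let finitely many triples $(x_i,g_i,f_i)\in\R^n\times\R^n\times\R$ be given. There is a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient, $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$, if and only if, for all $i$ and $l$,
\[
f_i-f_l-g_l^T(x_i-x_l)\ge\frac\mu2\|x_i-x_l\|^2+\frac{\|g_i-g_l-\mu(x_i-x_l)\|^2}{2(L-\mu)} .
\]
\end{lemma}

\noindent
For $L\ge3\mu$, the right side is at most $\mu\|x_i-x_l\|^2+\frac2L\|g_i-g_l\|^2$. With $\mu=\frac14$ and $L=128M$, it therefore suffices to arrange that
\begin{equation}\label{eq:strict}
f_i-f_l-g_l^T(x_i-x_l)>\frac14\|x_i-x_l\|^2+\frac{\|g_i-g_l\|^2}{64M}\qquad(i\ne l).
\end{equation}

\begin{proof}\textbf{of Theorem~\ref{thm:nec}.}
We prescribe the iterates and gradients in stages. Stage $j$ has a scale $\sigma_j$, a power of two to be chosen below. The map $\T$ is odd, and it does not change when a stored pair is multiplied by a power of two. Put $x_0=0$, $f_0=0$, and
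\begin{equation}\label{eq:values}
f_{k+1}=f_k+\tfrac12g_k^T(x_{k+1}-x_k).
\end{equation}
Given a descent direction $p_k$, call $x_{k+1}-x_k$ a \textit{short step} if it is the positive multiple of $p_k$ that satisfies
\[
-g_k^T(x_{k+1}-x_k)=\frac{\|g_k\|^2}{16M}.
\]

\smallskip\noindent\textit{The stages.}
Stage $j$, for $1\le j\le N+2$, begins at $x_{2j-2}$ with the first $j-1$ pairs of \eqref{eq:pairs} in memory, up to scaling. Set
\[
g_{2j-2}=-\sigma_js_j,\qquad x_{2j-1}=x_{2j-2}+\sigma_js_j,\qquad g_{2j-1}=-\sigma_ja_js_{j-1}.
\]
By Lemma~\ref{lem:load}(i), this step lies on the search ray. It produces the admissible pair $\sigma_j(s_j,y_j)$, which is stored. By Lemma~\ref{lem:load}(ii), $p_{2j-1}$ is a descent direction, and we define $x_{2j}$ by a short step.

In stage $N+3$, set $g_{2N+4}=-\sigma_{N+3}s_{N+3}$ and define $x_{2N+5}$ by a short step, using Lemma~\ref{lem:load}(i). Stage $N+4$ consists of the single point $x_{2N+5}$, with $g_{2N+5}=\sigma_{N+4}\,g^*$.

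All these gradients are nonzero $t$-bit vectors. Every short step makes an angle with $-g_k$ whose cosine is at least $1/(2\sqrt M)$. By the orthogonality of the $s_j$, Lemma~\ref{lem:load}, and $s_{N+3}^Tg^*=0$,
\begin{equation}\label{eq:exact}
g_{k+1}^T(x_{k+1}-x_k)=0\qquad(0\le k\le2N+4).
\end{equation}

\smallskip\noindent\textit{Interpolation within a stage.}
For $j\le N+3$, the \textit{closing triple} of stage $j$ is the first triple of stage $j+1$ with its gradient replaced by $0$. We check \eqref{eq:strict} for the triples of one stage together with its closing triple.

Let $j\le N+2$. Translate the points and values, divide points and gradients by $\sigma_j\|s_j\|$, and divide values by the square of this number. The three triples become
\[
\mathrm I=(-e,-e,\tfrac12),\qquad\mathrm{II}=(0,z,0),\qquad\mathrm{III}=(\zeta,0,-\tfrac D2).
\]
Here $\|e\|=1$, $z^Te=0$, $0<\|z\|^2\le M-1$, and $D=-z^T\zeta=\|z\|^2/(16M)\le\frac1{16}$. The bound on the cosine gives $\|\zeta\|\le\|z\|/(8\sqrt M)$. So $\|\zeta\|\le\frac18$ and $\|\zeta\|^2\le D/4$. For either order of each two triples, the sides of \eqref{eq:strict} satisfy the following bounds:
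\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\text{triples}&\text{left side is at least}&\text{right side is at most}\\\hline
\mathrm I,\mathrm{II}&\frac12&\frac14+\frac1{64}\\
\mathrm{II},\mathrm{III}&\frac D2&\frac D{16}+\frac D4\\
\mathrm I,\mathrm{III}&\frac12-\frac1{32}-\frac18=\frac{88}{256}&\frac{81}{256}+\frac1{64M}
\end{array}
\]
Thus \eqref{eq:strict} holds. Stage $N+3$ has only the triples II and III, and the middle row applies.

\smallskip\noindent\textit{Choice of the scales.}
Take $\sigma_1=1$. Suppose that the triples of stages $1,\dots,j$ and the closing triple of stage $j$ satisfy \eqref{eq:strict}. Replace this closing triple by the triples of stage $j+1$, together with its own closing triple if it has one. The new triples satisfy \eqref{eq:strict} among themselves. As $\sigma_{j+1}\to0$, they all tend to the triple they replace. Since the inequalities are strict and finite in number, they all hold for small $\sigma_{j+1}$.

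As $\sigma_{j+1}\to0$, the pair $(s,y)$ of the short step of stage $j$ tends to $(s,-g_k)$. For small $\sigma_{j+1}$ it therefore also satisfies
\[
\|y\|^2\ge8M\,y^Ts,\qquad\|y\|\|s\|\le3\sqrt M\,y^Ts .
\]
Rounding $s$ and $y$ then changes each of $\|y\|^2$ and $y^Ts$ by a relative amount of at most $9u\sqrt M\le\frac9{64}$. The rounded pair violates the second test in \eqref{eq:env} and is skipped, as the construction assumed. We fix $\sigma_{j+1}$ small enough for both purposes.

\smallskip\noindent\textit{Conclusion.}
Lemma~\ref{lem:interp} gives a $\frac14$-strongly convex $f$ with $128M$-Lipschitz gradient that interpolates the data. By \eqref{eq:exact}, each $x_{k+1}$ is the unique minimizer of $f$ on its search ray. By \eqref{eq:values} and \eqref{eq:exact}, each step satisfies \eqref{eq:wolfe}. So the prescribed points are the run of Algorithm~\ref{alg:main} with exact line searches.

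At $k=2N+5\le2m+1$, Lemma~\ref{lem:ascent} gives $g_k^Tp_k>0$. By convexity, $f(x_k+hp_k)\ge f(x_k)+h\,g_k^Tp_k$, so the first condition in \eqref{eq:wolfe} fails for every $h>0$. Undoing the normalization $\lambda=1$ gives the constants $\lambda/4\ge\epsilon/4$ and $128M$.
\end{proof}

\section{Instability at Condition Number One}\label{sec:identity}

The growth factor involves all the matrices $H^{(j)}$. We now show that it cannot be replaced in Theorem~\ref{thm:error} by a function of $\kappa(H)$. In this section the coordinates are numbered from $1$, and $\lambda$ is again the least power of two with $\lambda\ge\epsilon$.

\begin{theorem}[Sign Reversal]\label{thm:identity}
Let $b\ge2$ be an integer with $\lambda(1+4^b)\le M$. Let $t\ge2b$, $n\ge6$, and $J=\lceil(t+3)/b\rceil$. There are a memory of $J+5$ admissible pairs of $t$-bit vectors and a $t$-bit vector $g\ne0$ such that
\[
H=\lambda^{-1}I\qquad\text{and}\qquad\T(g)=-Hg .
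\]
\end{theorem}

\begin{proof}
Multiplying every $y_j$ by $\lambda$ divides both $H$ and $\T(g)$ by $\lambda$, so we may take $\lambda=1$. Only the first six coordinates are used. Let $a=2^b$ and
\[
g=(1,-1,1,-1,0,0),\qquad w=(1,-1,-1,1,0,0),\qquad d=(1,1,0,0,0,0).
\]
Let $v_0=e_1$. For $i\ge1$, let $v_i=e_5$ if $i$ is odd and $v_i=e_6$ if $i$ is even. Note that $J\ge3$. The pairs $(s,y)$, oldest first, are
\begin{gather*}
(w,\ w-3g);\qquad(v_i,\ v_i-av_{i-1})\quad\text{for }i=1,\dots,J-1;\qquad(d,\ d-av_{J-1});\\
(d,d),\qquad(e_5,e_5),\qquad(e_6,e_6),\qquad(w,w).
\end{gather*}
Each has $y^Ts=\|s\|^2\in\{1,2,4\}$ and $\|y\|^2/y^Ts\le\max\{10,1+a^2\}\le M$. So the pairs are admissible, and all $\rho_j$ and $\gamma=1$ are computed exactly.

\smallskip\noindent\textit{The exact matrix.}
The vectors $d,e_5,e_6,w$ are mutually orthogonal, and every $s_j$ is one of them. Let $\Pi$ be the orthogonal projector onto the complement of their span. Then $V_j\Pi=\Pi$ and $\Pi s_j=0$, so $\Pi H^{(j)}\Pi=\Pi$ for all $j$. The last four matrices $V_j$ are commuting orthogonal projectors with product $\Pi$. Hence
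\[
H=\Pi H^{(J+1)}\Pi+(I-\Pi)=I .
\]

\smallskip\noindent\textit{The computed vector.}
Every $s_j^Tg$ is computed as $0$. So all $\alpha_j$ vanish, and the second loop starts from $r=g$. The first pair gives $\beta=-3$ and $r=(4,-4,-2,2,0,0)$.

The pair $(v_i,v_i-av_{i-1})$ then sets the coordinate of $r$ along $v_i$ to $4a^i$ without error. This is immediate for $i\le2$. For $i\ge3$ we have $\beta=-4a^{i-2}(a^2-1)$, which is a $t$-bit number because $2b\le t$.

For the pair $(d,d-av_{J-1})$, the nonzero terms of the inner product are $4$, $-4$ and $-4a^J$. Since $a^J\ge2^{t+3}$, every order of summation returns $-4a^J$, so $\beta=-2a^J$. The first two entries of $r$ become
\[
\fl(2a^J+4)=2a^J,\qquad\fl(2a^J-4)=2a^J .
\]
All later operations are exact. The next three pairs leave $r=(0,0,-2,2,0,0)$. The last pair gives $\beta=1$ and returns $r-w=-g$.
\end{proof}

\noindent
A large forward error can be caused by sensitivity to the data, in which case the algorithm is not at fault. A reversed sign cannot be explained in this way.

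\begin{corollary}[Exponential Backward Error]\label{cor:back}
Let $n=6$, $\epsilon=1$, $M=17$, $m\ge9$ and $t=2m-13$. There are an admissible memory of $m$ pairs and a vector $g$, all with $t$-bit entries, with the following property. No perturbation of the vectors $s_j$, $y_j$, $g$ and $\T(g)$, each by a relative amount of at most $\frac1{10}$ in norm, makes the output exact. Consequently, any bound $C(m,n,K)\,u$ on the backward error, or on the mixed forward-backward error, that holds for all precisions must have $C(m,6,17)>2^{2m-13}/10$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:identity} with $b=2$, so that $J+5=m$. Mark perturbed quantities with a tilde. Each perturbed pair satisfies
\[
\tilde y^T\tilde s\ge\big(17^{-1/2}-0.21\big)\|y\|\|s\|>0 .
\]
So the L-BFGS matrix $\tilde H$ of the perturbed pairs is positive definite. The vector $\tilde g$ makes an angle of less than $45^\circ$ with $g$, and the perturbed output $\tilde r$ makes an angle of less than $45^\circ$ with $-g$. Thus $\tilde g^T\tilde r<0<\tilde g^T\tilde H\tilde g$, and $\tilde r\ne\tilde H\tilde g$.
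\end{proof}

\section{Numerical Values}

The Rosenbrock experiment of \cite{Li26a} uses $\epsilon=10^{-4}$, $M=10^4$, $n=100$ and $m=10$. For this envelope, $\lambda=2^{-13}$ and $K_\circ=8.192\cdot10^7$. Table~\ref{tab} evaluates \eqref{eq:suff} and \eqref{eq:nec}. Its entries are consequences of the theorems and are not measurements.

\begin{table}[H]
\centering
\begin{tabular}{l|ccccc}
Memory depth $m$&2&3&5&10&20\\\hline
Breakdown is possible for every $t$ from $27$ up to&--&30&56&122&253\\
Convergence is guaranteed for every $t$ from&44&58&86&154&288
\end{tabular}
\caption{Precision in bits for the envelope $[10^{-4},10^4]$ in dimension $100$.}\label{tab}
\end{table}

\noindent
The 53 bits of double precision suffice at $m=2$ but not at $m=5$. The 113 bits of quadruple precision do not suffice at $m=10$. A much narrower envelope postpones the failure only slightly. For $\epsilon=1$ and $M=2^{12}$, Theorem~\ref{thm:nec} gives a breakdown with 53 bits at $m=11$, on a function of condition number at most $2^{21}$.

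For the envelope $[10^{-4},10^4]$, Theorem~\ref{thm:identity} applies with $t=53$, $b=13$ and $J=5$. It uses exactly ten pairs. Every number that occurs is far inside the exponent range of IEEE double precision, so the sign reversal takes place in that format.

\section{Discussion}

The envelope does imply a stability guarantee for the two-loop recursion, but only for memory depths up to about $2t/\log_2K$. Theorem~\ref{thm:nec} shows that a better analysis cannot extend this range substantially, because beyond it the method can fail on functions that satisfy every hypothesis of its convergence theorem. An implementation with a larger memory still needs a test on the computed direction and a fallback, such as clearing the memory.

Our results also clarify the role of the condition number. By Lemma~\ref{lem:growth}(ii), a moderate bound on $\kappa(H)$ over the history of a run controls the rounding error. By Theorem~\ref{thm:identity}, the condition number of the matrix being applied does not do so on its own. By Lemma~\ref{lem:growth}(iii), pairs that come exactly from one quadratic need a number of bits that is only logarithmic in $m$.

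All our lower bounds are worst-case statements, and they do not say that failure is frequent. The run in Theorem~\ref{thm:nec} alternates stored and skipped pairs, and the skipped steps are what allow the gradient to be repositioned while the memory is kept. We leave open how much precision is needed when the stored pairs always come from consecutive steps, for example when the memory is cleared after each rejection.

\end{document}
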